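# The BBP Transition under Huber Contamination

Claude

*Autonomous unpublished manuscript*

## Abstract

Principal component analysis finds a spike of strength $\theta$ from $n$ samples in $d$ dimensions exactly when $\theta>\sqrt{d/n}$. This is the Baik–Ben Arous–Péché (BBP) transition. We ask where it lies when a fraction $\epsilon$ of the samples comes from an arbitrary distribution. Existing robust algorithms need $\epsilon$ to be small, or $n/d$ or the signal to be large, so they do not locate it. For every $\epsilon\in(0,1)$, we give a polynomial-time algorithm that succeeds whenever
$$\theta>\frac{\epsilon+\sqrt{d/n}}{1-\epsilon}.$$
We prove a matching low-degree lower bound for every $\epsilon$, and a matching information-theoretic lower bound for all $\epsilon$ below a constant depending on $\theta$. The algorithm and the low-degree bound also give the entire threshold curve for single-index models such as phase retrieval. The algorithm builds on the first-moment filtering of positive semidefinite matrices by Kong, Somani, Kakade and Oh. It forces the outliers that it cannot detect to affect the spectrum as Gaussian points would.

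## 1 Introduction

Many learning algorithms begin by extracting one informative direction from a dataset whose size is comparable to its dimension. In standard models, this step has a sharp threshold. Below it the estimate is asymptotically orthogonal to the truth, and above it the two have constant correlation.

Without corruption, these thresholds are known exactly. For samples from $\mathcal N(0,I+\theta ww^\top)$, the threshold is $\theta=\sqrt{d/n}$ [1, 2]. For real phase retrieval it is $n=d/2$, and there is a formula for general single-index models [3, 4].

Now suppose that a fraction $\epsilon$ of the samples is drawn from an arbitrary distribution, as in Huber's model [5]. Xu, Caramanis and Mannor [6] posed the problem of robust PCA with $n$ proportional to $d$. Efficient algorithms with nearly linear sample complexity are now known for PCA [7, 8, 9], phase retrieval [10] and other single-index models [11]. Their analyses lose constant or logarithmic factors, and a threshold is itself a constant factor. To our knowledge, the following question has not been answered for any fixed $\epsilon>0$: *exactly how much signal, or how much data, does contamination cost?*

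**Corollary 1.1** (of Theorems 1–3, informal). *In the spiked covariance model with an $\epsilon$ fraction of Huber contamination, a vector correlated with $w$ can be found in polynomial time if*
$$(1-\epsilon)\theta-\epsilon>\sqrt{d/n}.$$
*Under the reverse inequality, polynomials of degree $cd$ cannot detect the spike, for some $c>0$. If in addition $\epsilon\le\epsilon_0(\theta)$, no estimator correlates with $w$, whatever its running time.*

With labels, the adversary can also choose which labels to attack. The threshold still has an explicit form.

**Corollary 1.2** (of Theorems 1 and 2, informal). *For real phase retrieval, the algorithm and the low-degree bound meet at the following values of $n/d$.*

| $\epsilon$ | $\downarrow0$ | $0.01$ | $0.1$ | $\uparrow0.326$ |
|---|---|---|---|---|
| threshold (rounded) | $0.62$ | $0.84$ | $2.87$ | $\infty$ |

### 1.1 Problem formulation and notations

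Fix a known law of a pair $(z,y)$, where $z$ is real and $y$ is a label. For an unknown unit vector $w\in\mathbb R^d$, an *inlier* is a pair $(x,y)$ with
$$x=zw+x^\perp,\qquad x^\perp\sim\mathcal N(0,I-ww^\top)\ \text{ independent of }(z,y).$$
We write $P_w$ for its law and put $s(y)=\mathbb E[z^2\mid y]$.

The spiked covariance model has no label and $z\sim\mathcal N(0,1+\theta)$. A single-index model has $z\sim\mathcal N(0,1)$, and phase retrieval is the case $y=z^2$.

We let $n/d\to\delta\in(0,\infty)$. A unit vector $\hat v$ achieves *weak recovery* if $\liminf\mathbb E\langle\hat v,w\rangle^2>0$.

**Notations.** The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. We write $t_+=\max\{t,0\}$ and apply scalar functions to symmetric matrices spectrally. A scalar added to a matrix stands for that multiple of $I$. Constants in $O(\cdot)$ depend only on $\epsilon$, $\delta$ and the law of $(z,y)$. Those in $O_\eta(\cdot)$ may also depend on a parameter $\eta$. "With high probability" means with probability $1-o(1)$ as $d\to\infty$.

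### 1.2 Algorithm and intuitions

We start from the main observation behind the subspace estimator of Kong, Somani, Kakade and Oh [7]. In a sum of positive semidefinite (PSD) matrices, outliers can only add mass. It therefore suffices to check the first moments of quadratic scores in the directions where the sum is large. Such checks work with about $d$ samples, whereas checks on the variance of the scores need $d^2$. We make these checks exact up to a factor arbitrarily close to one.

**Algorithm 1.**

1. *Weighting:* Give each sample a weight $T_i=g_i/(1+g_i)$, where $g_i\ge0$ depends on its label.
2. *Double filtering:* Select a set $S$ of samples using Algorithm 2.
3. *Subspace estimation:* Return the eigenvectors of $\frac1d\sum_{i\in S}T_ix_ix_i^\top$ whose eigenvalues exceed an explicit level.

**Weighting.** Suppose, as a heuristic, that all points are Gaussian on $w^\perp$. The level $1+\frac1d\sum g_i$ then lies beyond the bulk of the spectrum when $\frac1d\sum g_i^2<1$. An informative eigenvalue passes this level when
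$$\frac1d\sum_i g_i\big(\langle w,x_i\rangle^2-1\big)>1.$$
Since $g_i\ge0$, an outlier contributes at least $-g_i$ to this sum. The best weights are therefore clipped from above.

**Double filtering.** Real outliers can widen the bulk or plant a growing number of false spikes. Some outliers cannot be told apart from inliers, so we do not try to remove them all. We admit points one at a time, and only if they move the spectrum as a Gaussian point would. The bulk then behaves as in the heuristic, and only $O(1)$ eigenvalues pass the level.

**Subspace estimation.** Near the threshold, the informative eigenvector is mostly noise. The filter would destroy it by favoring outliers that happen to be orthogonal to this noise. We rule this out by showing that almost all decisions of the filter can be predicted without seeing the inliers' coordinates along $w$.

## 2 Main results

**Assumption 1.** $\mathbb E[z\mid y]=0$, and $\mathbb E\exp(z^2/K_0^2)<\infty$ for some $K_0$.

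For single-index models, the first condition describes the case in which the uncorrupted threshold is positive [12].

**Assumption 2.** The indices split as $[n]=\mathcal I\cup\mathcal B$ with $|\mathcal B|\le\epsilon n+o(n)$. The outliers, indexed by $\mathcal B$, are arbitrary and may depend on $w$. Given the split and the outliers, the samples in $\mathcal I$ are i.i.d. from $P_w$.

This includes Huber's model $(1-\epsilon)P_w+\epsilon Q_w$ for every $Q_w$. We treat $w$, the split and the outliers as fixed.

### 2.1 The threshold

For $\epsilon\in(0,1)$, let $\tau$ be the smallest number in $[1,\infty)$ with $(1-\epsilon)\,\mathbb E(s(y)-\tau)_+\le\epsilon\tau$. Define
$$\Gamma(y)=\min\{\max\{s(y),1\},\tau\}-1,\qquad \kappa=(1-\epsilon)\,\mathbb E\,\Gamma(y)^2+\epsilon(\tau-1)^2. \tag{1}$$

**Theorem 1** (Algorithm). *Suppose that Assumptions 1 and 2 hold and $\delta\kappa>1$. There are constants $C_1,c_1>0$ such that Algorithm 1 runs in polynomial time and, with high probability, returns a subspace whose projector $P$ satisfies*
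$$\operatorname{rank}P\le C_1,\qquad\|Pw\|^2\ge c_1 .$$
*In particular, a random unit vector in this subspace achieves weak recovery.*

For the lower bounds, let $\mathbb P_1$ be the law of $n$ samples from $(1-\epsilon)P_w+\epsilon Q_w$, with $w$ uniform on the sphere. Let $\mathbb P_0$ have the same label distribution and independent standard Gaussian covariates.

**Theorem 2** (Low-degree lower bound). *Suppose that Assumption 1 holds and $\delta\kappa<1$. There are $Q_w$ and $c_2>0$ such that*
$$(\mathbb E_1f)^2\le O(1)\,\mathbb E_0f^2$$
*for every polynomial $f$ of degree at most $c_2d$ in the covariates, with coefficients depending arbitrarily on the labels. Moreover, any weak recovery algorithm, given $\lceil\sqrt d\rceil$ more samples, yields a test whose rejection probability vanishes under $\mathbb P_0$ and does not vanish under $\mathbb P_1$.*

Theorem 2 is the standard form of evidence for computational hardness [13]. It does not rule out all algorithms. The next result does.

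**Theorem 3** (Information-theoretic lower bound). *For every $\theta>0$ there is $\epsilon_0>0$ with the following property. In the spiked covariance model, if $0<\epsilon\le\epsilon_0$ and $\delta\kappa<1$, then for some $Q_w$ every estimator has $\mathbb E_1\langle\hat v,w\rangle^2\to0$.*

**Remark 2.1** (The least favorable outliers). Where $s(y)>\tau$, the adversary adds points orthogonal to $w$ until the conditional variance falls to $\tau$. This uses essentially the whole budget. Where $s(y)<1$, a tiny mass of distant points raises the variance to about one. The weights $\Gamma$ are the best response to this attack. They resemble Huber's clipped likelihood ratios [14].

### 2.2 Double filtering at the edge of the spectrum

Assume $\delta\kappa>1$ and put $c=(\delta\kappa)^{-3/4}$, so that $\delta\kappa c^2<1<\delta\kappa c$. Set
$$g_i=c\,\Gamma(y_i),\qquad T_i=\frac{g_i}{1+g_i},\qquad a_i=\sqrt{T_i/d}\;x_i .$$
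The weights $T_i$ are bounded away from one.

We use constants $\eta,\alpha,\beta,1/L,1/k$, each sufficiently small in terms of the model and the preceding ones. The constant $\beta$ appears only in the analysis. Let $\mu=(1+\eta\sqrt{-1})^{-1}$ and $\nu=\sqrt{k/d}$. For $S\subseteq[n]$, define
$$D_S=\sum_{i\in S}a_ia_i^\top,\qquad \zeta_S=\frac1\mu+\frac1d\sum_{i\in S}\frac{T_i}{1-\mu T_i},\qquad u_S=1+\frac1d\sum_{i\in S}\frac{(1+2\alpha)T_i}{1-(1+2\alpha)T_i}.$$
For a PSD matrix $D$, put
$$R=(\zeta_S-D)^{-1},\qquad N=f(D-u_S),\qquad f(t)=\frac{t+\sqrt{t^2+4\nu}}{2\nu}.$$
The matrix $N$ is positive definite. It is close to $(u_S-D)^{-1}$ on eigenvalues well below $u_S$, and large on those above. The four *test matrices* and the score are
$$\mathcal A=\Big\{\frac Rd,\ \frac{R^2}d,\ \frac Nd,\ \frac{N^2}{\operatorname{tr}N^2}\Big\},\qquad \operatorname{score}_{S,D}(x)=\sum_{A\in\mathcal A}\big|x^\top Ax-\operatorname{tr}A\big| .$$

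**Algorithm 2** (Double filtering).

1. *First filter.* Find $\omega\in[0,1]^n$ that minimizes, to within $1/L$, the convex function
$$\Psi(\omega)=\frac1{Ld}\Big\|\sum_i\omega_ix_ix_i^\top\Big\|+\frac1n\sum_i(1-\omega_i)^2 .$$
2. *Second filter.* Start with $S=\emptyset$ and visit the indices in a uniformly random order. At index $i$, draw $U_i$ uniformly from $[0,1]$, and add $i$ to $S$ if
$$U_i<\omega_i\big(1-\operatorname{score}_{S,D_S}(x_i)/\alpha\big)_+ .$$

Algorithm 1 returns the span of the eigenvectors of $D_S$ with eigenvalue at least $u_S+\eta$.

**Comparisons with [7].** The filter of [7] scores points against the projector onto the top eigenvectors. It removes at most a constant number of inliers per outlier in expectation, which suffices for an optimal rate. For an exact threshold, the fraction of lost inliers must be arbitrarily small while $\epsilon$ stays fixed. Our matrix $N^2/\operatorname{tr}N^2$ replaces that projector. It has large effective rank, so inlier scores concentrate, and it is a stable function of the data. The other three matrices control how a new point interacts with the bulk, an effect that is negligible when $n\gg d$.

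## 3 Details of the algorithm and the analyses

We state the guarantee of each step here and combine them in Appendix A.

Fix $\xi>0$ with $\delta\kappa c^2<1-\xi$ and $\delta\kappa c>1+3\xi$. For a constant $K$, let $\mathcal J$ be the set of inliers with $\mathbb E[\exp(z_i^2/K_0^2)\mid y_i]\le K$.

**Lemma 3.1** (Weights). *If $K$ is large enough, then with high probability*
$$\text{(E1) }\sum_{i\le n}g_i^2\le(1-\xi)d,\qquad \text{(E2) }\sum_{i\in\mathcal J}g_is(y_i)\ge(1+3\xi)d+\sum_{i\le n}g_i,\qquad \text{(E3) }\Big\|\sum_{i\in\mathcal I}x_ix_i^\top\Big\|\le Kd .$$

Both $\xi$ and $K$ depend only on the model. From now on $d$ is sufficiently large.

### 3.1 The spectrum after filtering

The next two lemmas are deterministic. They use only (E1) and the fact that admitted points have score below $\alpha$. In both, $S$ is any set reached by the filter and $D=D_S$.

**Lemma 3.2** (The bulk). $\big|\frac1d\operatorname{tr}R-\mu\big|\le\eta/2$.

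**Lemma 3.3** (Few large eigenvalues). $\operatorname{tr}N+\frac\nu3\operatorname{tr}N^3\le d$. *Consequently,* $\operatorname{tr}(D_S-u_S)_+^3\le3k$.

**Time complexity.** The algorithm solves one convex program and computes at most $n+1$ eigendecompositions of $d\times d$ matrices.

### 3.2 Stability of the filter

Let $\mathcal G$ consist of all labels, the vectors $(x_i^\perp)_{i\in\mathcal I}$, the visiting order and the variables $U_i$. Let $\mathrm H$ denote binary entropy in nats.

**Lemma 3.4** (Few possible outputs). *There is a family $\mathcal F$ of at most $e^{\mathrm H(6\beta)n}$ subsets of $[n]$, determined by $\mathcal G$, such that with high probability the final set $S$ lies in $\mathcal F$ and $|\mathcal I\setminus S|\le6\beta n$.*

### 3.3 Survival of the signal

Let $D_S^\perp=(I-ww^\top)D_S(I-ww^\top)$. Let $\Pi$ project onto the span of its eigenvectors in $w^\perp$ with eigenvalue at most $u_S$.

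**Lemma 3.5** (A witness). *With high probability, for the final set $S$ there is $v\in w+\operatorname{range}\Pi$ with*
$$v^\top D_Sv\ge(u_S+2\eta)\|v\|^2 .$$

## 4 Related work

**Thresholds without corruption.** Beyond [1–4], thresholds for multi-index models appear in [12, 15]. Theorem 3 uses the conditional second moment method, as applied to spiked models in [16]. Theorem 2 combines moment-matching outliers [17] with a Hermite calculation as in [18].

**Robust PCA and index models.** The asymptotic guarantee of [6] allows proportional $n$ and $d$, but lets the signal strength diverge. The results of [7–11] concern small $\epsilon$ and nearly linear $n$. They allow an adversary who sees the inliers, which Assumption 2 does not. Li, Li and Yao [19] study PCA in high dimensions under the specific contamination of a mean shift.

**Robustness near a threshold.** For community detection, the algorithms of [20, 21] work above the uncorrupted threshold, with a tolerated fraction that depends on the distance to it. Ivkov and Schramm [22] simulate message passing on spiked matrices up to error $\tilde O(\sqrt\epsilon)$, for sufficiently small $\epsilon$. These results do not compute the threshold at a given $\epsilon$.

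**Techniques.** Lemma 3.3 softens the barrier of Batson, Spielman and Srivastava [23], which was applied to sample covariance matrices in [24, 25]. Scoring outliers against a density matrix is due to [26]. That concentration of quadratic forms gives the Marchenko–Pastur law is classical [27], and Lemma 3.2 enforces this property by filtering. Lemma 3.4 uses transcript compression from adaptive data analysis [28]. Appendix A uses the gap-free Wedin argument of [29].

## 5 Conclusion

Under Huber contamination, weak recovery of a hidden direction is possible in polynomial time once $n/d>1/\kappa$, with $\kappa$ given by (1). This is optimal for low-degree tests at every contamination level. For the spiked covariance model with $\epsilon\le\epsilon_0(\theta)$, it is optimal for all estimators.

**Adaptive adversaries.** Our proof uses the independence of the outliers from the inliers. We do not know the threshold when the adversary sees the inliers first.

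**Accuracy above the threshold.** We have not optimized $C_1$ and $c_1$, and our values are far from practical. The best achievable correlation remains open.

# Appendix

We use three standard facts [30].

- An $O(d)\times d$ matrix with i.i.d. centered $O(1)$-sub-Gaussian rows has norm $O(\sqrt d)$ with high probability.
- A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$.
- (Hanson–Wright.) If $Z$ has independent centered $O(1)$-sub-Gaussian entries, then $|Z^\top MZ-\mathbb EZ^\top MZ|>t$ has probability at most $2\exp(-\Omega(\min\{t^2/\|M\|_F^2,\,t/\|M\|\}))$.

## A Proof of the corollaries and Theorem 1

**Corollary 1.1.** Here $s=1+\theta$. Hence $\tau=\max\{1,(1-\epsilon)(1+\theta)\}$ and $\kappa=((1-\epsilon)\theta-\epsilon)_+^2$.

**Corollary 1.2.** Evaluate (1) with $s=z^2$. As $\epsilon\downarrow0$, $\kappa\to\mathbb E(z^2-1)_+^2\approx1.6025$. At $\epsilon=0.01$ and $0.1$, the pair $(\tau,\kappa)$ is approximately $(4.85,1.186)$ and $(2.14,0.348)$. Finally, $\kappa>0$ exactly when $\epsilon/(1-\epsilon)<\mathbb E(z^2-1)_+=\sqrt{2/(\pi e)}$.

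**Theorem 1.** Drop the subscript $S$. Lemma 3.3 gives
$$\operatorname{rank}P\le3k/\eta^3,\qquad\|D\|\le u+(3k)^{1/3},$$
and $u=O(1)$.

Let $v$ be the vector of Lemma 3.5. Since $v^\top Dv\le(u+\eta)\|v\|^2+\|D\|\|Pv\|^2$, we have $\|Pv\|^2\ge\eta\|v\|^2/\|D\|$.

Next, $D\Pi=\Pi D^\perp+ww^\top D\Pi$. Multiply on the left by $P$, which commutes with $D$. We have $D\succeq u+\eta$ on the range of $P$, and $0\preceq D^\perp\preceq u$ on the range of $\Pi$. Therefore
$$(u+\eta)\|P\Pi\|\le\|DP\Pi\|\le u\|P\Pi\|+\|Pw\|\|D\| .$$
So $\|P\Pi\|\le\|Pw\|\|D\|/\eta$. As $v=w+\Pi v$ and $\|v\|\ge1$, we get $\|Pv\|\le\|Pw\|(1+\|D\|/\eta)\|v\|$. Comparing the two bounds on $\|Pv\|$ gives
$$\|Pw\|^2\ge(1+\|D\|/\eta)^{-3}.\qquad\square$$

## B Proof of Lemmas 3.1, 3.2 and 3.3

### B.1 Proof of Lemma 3.1

Since $\kappa>0$, we have $\tau>1$, and hence $(1-\epsilon)\mathbb E(s-\tau)_+=\epsilon\tau$. Also $\Gamma\cdot(s-1)=\Gamma^2+(\tau-1)(s-\tau)_+$. Together these give
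$$(1-\epsilon)\,\mathbb E[\Gamma\cdot(s-1)]-\epsilon(\tau-1)=\kappa .$$
Use the law of large numbers on $\mathcal I$, and the bound $g_i\le c(\tau-1)$ on $\mathcal B$. With high probability,
$$\frac1d\sum_{i\le n}g_i^2\le\delta\kappa c^2+o(1),\qquad \frac1d\sum_{i\in\mathcal I}g_is(y_i)-\frac1d\sum_{i\le n}g_i\ge\delta\kappa c-o(1).$$
Having fewer than $\epsilon n$ outliers only improves these bounds. By dominated convergence, replacing $\mathcal I$ by $\mathcal J$ costs an amount that vanishes as $K\to\infty$. This proves (E1) and (E2). The first standard fact gives (E3). $\square$

### B.2 Resolvent bounds

Assume (E1). We have $|\mu|\le1$, $|\mu-1|\le\eta$ and
$$\operatorname{Im}\frac{T_i}{1-\mu T_i}=\frac{T_i^2\operatorname{Im}\mu}{|1-\mu T_i|^2}\in[-\eta g_i^2,\,0].$$
Using also $\alpha\le\eta$, we obtain for every $S$
$$\xi\eta\le\operatorname{Im}\zeta_S\le\eta,\qquad 0\le u_S-\operatorname{Re}\zeta_S=O(\eta),\qquad u_S=1+\frac1d\sum_{i\in S}g_i+O(\eta). \tag{2}$$
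If $Y^\top Y\preceq D$, then $Y=CD^{1/2}$ with $\|C\|\le1$. The function $(1+t)/|\zeta_S-t|$ is $O_\eta(1)$ on $t\ge0$. Hence $R=(\zeta_S-D)^{-1}$ satisfies
$$\|R\|,\ \|YR\|,\ \|YRY^\top\|=O_\eta(1). \tag{3}$$

### B.3 Proof of Lemma 3.2

Write $m=\frac1d\operatorname{tr}R$ and $m_2=\frac1d\operatorname{tr}R^2$. Initially $m=\mu$. Suppose that a point with vector $a$ and weight $T$ is admitted. Put $\gamma=T/(1-\mu T)$ and
$$\tilde R=(\zeta_S-D-aa^\top)^{-1},\qquad R'=(\zeta_S+\gamma/d-D-aa^\top)^{-1},$$
so that $R'$ is the new resolvent. The Sherman–Morrison formula and (3) give
$$\tilde R=R+\chi Raa^\top R,\qquad \chi=\frac1{1-a^\top Ra}=1+a^\top\tilde Ra=O_\eta(1).$$
Also $R'=\tilde R-\frac\gamma dR'\tilde R$. Both $\tilde R-R$ and $R'-\tilde R$ have nuclear norm $O_\eta(1)$, so $\operatorname{tr}R'\tilde R=\operatorname{tr}R^2+O_\eta(1)$. Thus
$$\operatorname{tr}R'-\operatorname{tr}R=\chi\,a^\top R^2a-\gamma m_2+O_\eta(1/d).$$
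Admission implies $|a^\top Ra-Tm|\le\alpha$ and $|a^\top R^2a-Tm_2|\le\alpha$. Furthermore,
$$\chi T-\gamma=\chi\gamma\,(a^\top Ra-\mu T)=O_\eta(\alpha+|m-\mu|).$$
Each admission therefore changes $m$ by $O_\eta(|m-\mu|+\alpha+1/d)/d$. There are $O(d)$ admissions, so $|m-\mu|=O_\eta(\alpha+1/d)$ throughout. This is at most $\eta/2$ by the choice of $\alpha$. $\square$

### B.4 Proof of Lemma 3.3

Put $H=D_S-u_S$. The definition of $f$ gives $H+N^{-1}=\nu N$. Consider the convex function
$$\Phi_H(M)=\operatorname{tr}M^{-1}+\frac1{3\nu^2}\operatorname{tr}(H+M)_+^3,\qquad M\succ0 .$$
Its gradient $-M^{-2}+\nu^{-2}(H+M)_+^2$ vanishes at $M=N^{-1}$. Hence
$$\min\Phi_H=\operatorname{tr}N+\tfrac\nu3\operatorname{tr}N^3 .$$
Initially $H=-I$, and $\Phi_H(I)=d$. We show by induction that the minimum never increases.

Suppose that a point with weight $T>0$ is admitted. Put $T'=(1+2\alpha)T$ and $\Delta=T'/(d(1-T'))$. The new matrix is $H'=H+aa^\top-\Delta$. Take $M'=N^{-1}+\Delta-aa^\top$, so that $H'+M'=H+N^{-1}$. It remains to show that $M'\succ0$ and $\operatorname{tr}M'^{-1}\le\operatorname{tr}N$.

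Let $N_\Delta=(N^{-1}+\Delta)^{-1}$. Then $N_\Delta\preceq N$ and $N_\Delta^2\preceq N^2$. Admission and the inductive bound $\operatorname{tr}N\le d$ give
$$a^\top N_\Delta a\le(1+\alpha)T<T'<1,\qquad a^\top N_\Delta^2a\le(1+\alpha)\frac Td\operatorname{tr}N^2 .$$
So $M'\succ0$, and
$$\operatorname{tr}M'^{-1}=\operatorname{tr}N_\Delta+\frac{a^\top N_\Delta^2a}{1-a^\top N_\Delta a}\le\operatorname{tr}N-\frac{\Delta\operatorname{tr}N^2}{1+\Delta\|N\|}+\frac{1+\alpha}{1+2\alpha}\,\Delta\operatorname{tr}N^2 .$$
The inductive bound also gives
$$\|N\|\le(3d/\nu)^{1/3}=3^{1/3}k^{-1/6}\sqrt d. \tag{4}$$
Thus $\Delta\|N\|=o(1)$, and $\operatorname{tr}M'^{-1}\le\operatorname{tr}N$. This completes the induction.

Finally, $H\preceq\nu N$ and the two matrices commute. Hence $\operatorname{tr}H_+^3\le\nu^3\operatorname{tr}N^3\le3d\nu^2=3k$. $\square$

## C Proof of Lemma 3.4

We first bound the test matrices and the scores of inliers. We then compare the filter with a predictor that sees only $\mathcal G$.

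**Step 1: the test matrices are small and stable.** Assume (E1). For any $S$ and any PSD $D$, we have $N\succeq f(-u_S)\succeq1/(u_S+1)$, so $\|N\|_F=\Omega(\sqrt d)$. Note that $\|N/d\|_F\le\|N\|/\sqrt d$ and $\|N^2\|_F/\operatorname{tr}N^2\le\|N\|/\|N\|_F$. By (3) and (4), every set reached by the filter satisfies
$$\max_{A\in\mathcal A}\|A\|_F\le C_0k^{-1/6},\qquad C_0=O(1). \tag{5}$$

Now fix any $S$ and two PSD matrices $D,D^\circ$. We claim that the corresponding test matrices satisfy
$$\|A-A^\circ\|_*=O(k^{-1/2})\,\|D-D^\circ\|_F. \tag{6}$$
For $R/d$ and $R^2/d$, the resolvent identity and $\|\cdot\|_*\le\sqrt d\,\|\cdot\|_F$ give the smaller factor $O_\eta(d^{-1/2})$.

The function $f$ is $(1/\nu)$-Lipschitz. A Lipschitz function has the same Lipschitz constant on symmetric matrices in Frobenius norm, as one sees by expanding in the two eigenbases. So $\|N-N^\circ\|_F\le\sqrt{d/k}\,\|D-D^\circ\|_F$, which proves (6) for $N/d$.

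The last test matrix is $\hat N^2$, where $\hat N=N/\|N\|_F$. For it, (6) follows from
$$\|\hat N^2-(\hat N^\circ)^2\|_*\le2\|\hat N-\hat N^\circ\|_F\le4\|N-N^\circ\|_F/\|N\|_F .$$

**Step 2: inliers have small scores.** Let $A$ be a fixed complex symmetric matrix and $x=zw+x^\perp$ an inlier. Compare $x$ with the standard Gaussian vector $x'=z'w+x^\perp$, where $z'\sim\mathcal N(0,1)$ is independent. We have $\mathbb E|x'^\top Ax'-\operatorname{tr}A|\le\sqrt2\|A\|_F$ and
$$x^\top Ax-x'^\top Ax'=(z^2-z'^2)\,w^\top Aw+2(z-z')\,w^\top Ax^\perp .$$
Hence $\mathbb E|x^\top Ax-\operatorname{tr}A|=O(\|A\|_F)$.

Fix $S$ and condition on its samples, supposing that its test matrices are defined and satisfy (5). The inliers outside $S$ are still i.i.d. By Markov's inequality, each has score above $\alpha\beta^2$ with probability at most $p=O(k^{-1/6}/(\alpha\beta^2))$. The probability that more than $\beta^2n$ of them do is at most $2^np^{\beta^2n}$, which is at most $4^{-n}$ for large $k$.

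Take a union bound over $S$. With high probability, every $S$ satisfying (5) has
$$\sum_{i\in\mathcal I\setminus S}\min\{1,\operatorname{score}_{S,D_S}(x_i)/\alpha\}\le2\beta^2n. \tag{7}$$

**Step 3: the first filter barely depends on the inliers.** Let $\Psi^\circ$ be $\Psi$ with the inliers deleted from the matrix sum, and let $\omega^\circ$ be its minimizer. It depends only on the outliers, and equals one on $\mathcal I$. Since $\Psi^\circ(\omega^\circ)\le\Psi^\circ(0)=1$,
$$\sum_{i\in\mathcal B}\omega_i^\circ x_ix_i^\top\preceq Ld . \tag{8}$$
By (E3), $\Psi^\circ\le\Psi\le\Psi^\circ+K/L$. Strong convexity then gives
$$\frac1n\|\omega-\omega^\circ\|^2\le\Psi^\circ(\omega)-\Psi^\circ(\omega^\circ)\le\frac{K+1}L .$$
For large $L$, this implies $\|\omega-\omega^\circ\|_1\le\beta^2n$.

**Step 4: predicting the decisions.** Let $D_S^\circ$ be $D_S$ with each inlier $x_i$ replaced by $x_i^\perp$. If $E$ is the inlier part of $D_S$, then
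$$D_S-D_S^\circ=ww^\top E+(I-ww^\top)Eww^\top .$$
By (E3), $\|D_S-D_S^\circ\|_F\le2K$ for all $S$.

When the current set is $S$ and index $i$ is visited, predict admission if $U_i<p_i^\circ$, where
$$p_i^\circ=1\ \ (i\in\mathcal I),\qquad p_i^\circ=\omega_i^\circ\big(1-\operatorname{score}_{S,D_S^\circ}(x_i)/\alpha\big)_+\ \ (i\in\mathcal B).$$
The prediction depends only on $\mathcal G$ and the current set. By induction, $\mathcal G$ and the list of rounds with wrong predictions determine the entire run. Let $\mathcal F$ consist of the final sets decoded from all lists of at most $6\beta n$ rounds. Then $|\mathcal F|\le e^{\mathrm H(6\beta)n}$. Every rejected inlier is a wrong prediction, so it suffices to show that there are at most $6\beta n$ wrong predictions.

Condition on data satisfying (E1), (E3) and (7). Let $p_i$ be the true admission probability of $i$ at the current set. For any matrix $B$, its singular value decomposition, Cauchy–Schwarz and (8) give
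$$\sum_{i\in\mathcal B}\omega_i^\circ|x_i^\top Bx_i|\le Ld\,\|B\|_* .$$
Apply this with $B=A-A^\circ$, and use $|\operatorname{tr}B|\le\|B\|_*$, (6) and (7). For large $k$,
$$\sum_{i\notin S}|p_i-p_i^\circ|\le\|\omega-\omega^\circ\|_1+2\beta^2n+O\Big(\frac{Ld}{\alpha\sqrt k}\Big)\le4\beta^2n .$$
The next index is uniform among the unvisited ones, and its $U_i$ is fresh. So, while at least $\beta n$ indices remain, each prediction is wrong with conditional probability at most $4\beta$. By Azuma's inequality, these rounds contain at most $5\beta n$ wrong predictions with high probability. The remaining rounds contain at most $\beta n$. $\square$

## D Proof of Lemma 3.5

For every $i\in[n]$, write $a_i=t_iw+b_i$ with $b_i\perp w$. For inliers, $t_i=\sqrt{T_i/d}\,z_i$. Given $S$, let $Y$ have rows $(b_i^\top)_{i\in S}$, so that $D_S^\perp=Y^\top Y$. Put
$$G=(\zeta_S-D_S^\perp)^{-1},\qquad m_S=\tfrac1d\operatorname{tr}G,\qquad e_i=(1+b_i^\top Gb_i)(1-T_im_S)-1 .$$

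**Step 1: a bound for all subsets.** We claim that, with high probability,
$$\sum_{i\in S\cap\mathcal I}|e_i|\le d^{3/4}\quad\text{for every }S\subseteq[n]. \tag{9}$$
Condition on labels satisfying (E1), and fix $S$. Let $G^{(i)}$ be $G$ with $b_i$ removed and $\zeta_S$ unchanged. Sherman–Morrison gives $(1+b_i^\top Gb_i)(1-b_i^\top G^{(i)}b_i)=1$. Therefore
$$e_i=(1+b_i^\top Gb_i)\,(b_i^\top G^{(i)}b_i-T_im_S).$$
The first factor is $O_\eta(1)$ by (3). For an inlier, $b_i$ is Gaussian and independent of $G^{(i)}$. Given $G^{(i)}$, the form $b_i^\top G^{(i)}b_i$ has variance $O_\eta(1/d)$, and its mean is within $O_\eta(1/d)$ of $T_im_S$. So the sum in (9) has expectation $O_\eta(\sqrt d)$.

Under a perturbation $\dot Y$, the derivative of $G$ is $G(\dot Y^\top Y+Y^\top\dot Y)G$. By (3), both $G$ and $YGY^\top$ are $O_\eta(1)$-Lipschitz functions of $Y$ in Frobenius norm. It follows that the sum in (9) is $O_\eta(\sqrt d)$-Lipschitz in $Y$, and hence $O_\eta(1)$-Lipschitz in $(x_i^\perp)_{i\in\mathcal I}$. Gaussian concentration bounds the failure probability for this $S$ by $\exp(-\Omega_\eta(d^{3/2}))$. A union bound over $2^n$ sets proves (9).

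**Step 2: the witness.** Put $\lambda=u_S+2\eta$, and let $F$ equal $(\lambda-D_S^\perp)^{-1}$ on the range of $\Pi$ and zero on its complement. Then $0\preceq F\preceq1/(2\eta)$. Let $t=(t_i)_{i\in S}$ and $v=w+FY^\top t$. We have $w^\top D_Sw=\|t\|^2$, $(I-ww^\top)D_Sw=Y^\top t$ and $F(D_S^\perp-\lambda)F=-F$. Therefore
$$v^\top(D_S-\lambda)v=t^\top Mt-\lambda,\qquad M=I+YFY^\top\succeq0 .$$
It suffices to show that $t^\top Mt\ge\lambda$.

**Step 3: the outliers cannot cancel the inliers.** Condition on $\mathcal G$ and on $z_i$ for $i\in\mathcal I\setminus\mathcal J$. This fixes $\mathcal F$, and it fixes $M$ for each $S$. The variables $(z_i)_{i\in\mathcal J}$ remain independent, centered and $O(1)$-sub-Gaussian, with variances $s(y_i)$.

We may assume $\|\sum_{i\in\mathcal I}x_i^\perp x_i^{\perp\top}\|\le Kd$, since this event depends only on $\mathcal G$ and follows from (E3). The block of $M$ indexed by $S\cap\mathcal J$ then has norm $O_\eta(1)$.

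Fix $S\in\mathcal F$. Split $t=t'+t''$, where $t'$ is supported on $\mathcal J$ and $t''$ is fixed, and put $q=t''^\top Mt''\ge0$. By Hanson–Wright, $t'^\top Mt'$ is at least its mean minus $\xi$, except with probability $e^{-\Omega_\eta(d)}$.

Since $M$ is PSD, the restriction of $Mt''$ to $S\cap\mathcal J$ has squared norm $O_\eta(q)$. So $t'^\top Mt''$ is sub-Gaussian with variance proxy $O_\eta(q/d)$. Using $(q+\xi)^2\ge4q\xi$, we get
$$\mathbb P\big[2t'^\top Mt''+q<-\xi\big]\le e^{-\Omega_\eta(d)} .$$
Neither exponent depends on $\beta$, $L$ or $k$. For small $\beta$ we may therefore take a union bound over $\mathcal F$. By Lemma 3.4, with high probability the final set satisfies
$$t^\top Mt\ge\frac1d\sum_{i\in S\cap\mathcal J}T_i\,s(y_i)\,(1+b_i^\top Fb_i)-2\xi. \tag{10}$$

**Step 4: evaluating the sum.** The matrix $D_S-D_S^\perp$ has rank at most two, so $m_S=\frac1d\operatorname{tr}R+O_\eta(1/d)$. By Lemma 3.2, $|m_S-1|\le2\eta$. Hence
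$$b_i^\top Gb_i=\frac{1+e_i}{1-T_im_S}-1=g_i+O(\eta+|e_i|).$$

To pass from $G$ to $F$, put $h=\lambda-\operatorname{Re}\zeta_S>0$. By (2), $h/\operatorname{Im}\zeta_S=O(1)$. For real $\ell$, write $r=\operatorname{Re}\zeta_S-\ell$. Then
$$\operatorname{Re}\frac1{\zeta_S-\ell}+\frac h{\operatorname{Im}\zeta_S}\operatorname{Im}\frac1{\zeta_S-\ell}=\frac{r-h}{r^2+(\operatorname{Im}\zeta_S)^2}.$$
If $r\le h$, this is at most zero. If $r>h$, then $\ell\le u_S$ and it is at most $1/(r+h)=1/(\lambda-\ell)$. Applying these bounds to the eigenvalues of $D_S^\perp$ on $w^\perp$ gives
$$b_i^\top Fb_i\ge\operatorname{Re}(b_i^\top Gb_i)-O(1)\,|\operatorname{Im}(b_i^\top Gb_i)|\ge g_i-O(\eta+|e_i|).$$

Substitute this into (10). We have $T_i(1+g_i)=g_i$, $s(y_i)=O(1)$ on $\mathcal J$, and $|\mathcal J\setminus S|\le6\beta n$ with $\beta\le\eta$. By (9) and (E2),
$$t^\top Mt\ge\frac1d\sum_{i\in\mathcal J}g_is(y_i)-2\xi-O(\eta)\ge1+\xi+\frac1d\sum_{i\le n}g_i-O(\eta).$$
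By (2), this exceeds $\lambda$ when $\eta$ is small. $\square$

## E Proof of Theorem 2

**The outliers.** For a small $\iota>0$, put
$$\tau'=\tau+\iota,\qquad\sigma(y)=\min\{\max\{s(y),1+\iota\},\tau'\},\qquad \epsilon'=\epsilon-(1-\epsilon)\,\mathbb E(s/\tau'-1)_+ .$$
The definition of $\tau$ gives $\epsilon'>0$. Each outlier has the form $zw+x^\perp$, with $x^\perp$ Gaussian as for the inliers. The measure $\epsilon Q_w$ has two parts, whose label densities are given relative to the inlier label law.

1. The label density is $(1-\epsilon)(s/\tau'-1)_+$, and $z=0$.
2. The label density is $\epsilon'$, and $z\mid y\sim\mathcal N\big(0,\ \sigma+(1-\epsilon)(1+\iota-s)_+/\epsilon'\big)$.

Their total mass is $\epsilon$. Under the contaminated law, $z$ is sub-Gaussian and $\mathbb E_1[z\mid y]=0$. The identity $\max\{1,s/\tau'\}\,\sigma=\max\{s,1+\iota\}$ gives $\mathbb E_1[z^2\mid y]=\sigma(y)$. Moreover,
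$$0<\kappa':=\mathbb E_1(\sigma-1)^2\le(1-\epsilon)\,\mathbb E(\sigma-1)^2+\epsilon(\tau'-1)^2 .$$
The right side tends to $\kappa$ as $\iota\to0$. Fix $\iota$ and $b$ with $\kappa'<b<1/\delta$.

**The low-degree bound.** Let $h_j$ be the orthonormal Hermite polynomials, and put $\lambda_j=\mathbb E_1\big[(\mathbb E_1[h_j(z)\mid y])^2\big]$. Then $\lambda_0=1$, $\lambda_1=0$ and $\lambda_2=\kappa'/2$. With $\gamma\sim\mathcal N(0,1)$, we have $\sqrt{j!}\,h_j(z)=\mathbb E_\gamma(z+\gamma\sqrt{-1})^j$. Sub-Gaussianity then gives $\lambda_j\le\mathbb E_1(z^2+\gamma^2)^j/j!\le C^j$. So there is $t_0>0$ with
$$\sum_j\lambda_jt^j\le e^{bt^2/2}\qquad(0\le t\le t_0).$$

For a multi-index $\mathbf m$ of size $j$, the orthonormal Hermite polynomial $h_{\mathbf m}$ on $\mathbb R^d$ satisfies
$$\mathbb E[h_{\mathbf m}(x)\mid z,w]=\sqrt{j!/\mathbf m!}\;w^{\mathbf m}h_j(z).$$
Expanding $f$ in products of these polynomials and applying Cauchy–Schwarz gives
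$$(\mathbb E_1f)^2\le\mathbb E[p_\ell(\rho)]\;\mathbb E_0f^2\qquad(\deg f\le\ell).$$
Here $\rho=\langle w,w'\rangle$ for independent uniform $w,w'$, and $p_\ell$ is the part of degree at most $\ell$ of $(\sum_j\lambda_jt^j)^n$.

The coefficients of $p_\ell$ are nonnegative, so $|p_\ell(\rho)|\le e^{nb\rho^2/2}$ for $|\rho|\le t_0$. If $\ell\le nbt_0^2$, the same bound holds for $|\rho|>t_0$, because
$$|p_\ell(\rho)|\le(|\rho|/t_0)^\ell e^{nbt_0^2/2}\quad\text{and}\quad\log(|\rho|/t_0)\le\tfrac12(\rho^2/t_0^2-1).$$
The density of $\rho$ is at most $O(\sqrt d)(1-\rho^2)^{(d-3)/2}\le O(\sqrt d)\,e^{-(d-3)\rho^2/2}$. Since $\delta b<1$, we get $\mathbb E\,p_\ell(\rho)=O(1)$.

**From recovery to testing.** Given $\hat v$, average $(\sigma(y)-1)(\langle\hat v,x\rangle^2-1)$ over $\lceil\sqrt d\rceil$ fresh samples. Each term has bounded variance. Its mean is $0$ under $\mathbb P_0$ and $\kappa'\langle\hat v,w\rangle^2$ under $\mathbb P_1$. If $\mathbb E_1\langle\hat v,w\rangle^2\ge2c'$, then $\langle\hat v,w\rangle^2\ge c'$ with probability at least $c'$. Thresholding the average at $\kappa'c'/2$ gives the test. $\square$

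## F Proof of Theorem 3

Take $Q_w=\mathcal N(0,I-(1-\iota)ww^\top)$ with $\iota\in(0,1]$. The coordinate $z_i=\langle w,x_i\rangle$ is a centered Gaussian with a random variance $v_i$, equal to $1+\theta$ for inliers and $\iota$ for outliers. Put $\bar v=\mathbb Ev_i$ and $\bar\kappa=(\bar v-1)^2$.

We take $\epsilon_0$ small enough that $(1-\epsilon)\theta-\epsilon\ge\theta/2$. Then $\bar v>1$ and $\delta\le4/\theta^2$. Choose $\iota$ with $(1+\iota)\delta\bar\kappa<1$. The constants $C$, $r_0$ and $\epsilon_0$ below depend only on $\theta$.

**The second moment.** Let $\mathcal E$ be the event that $\sum_iz_i^2\le(1+\iota)\bar vn$ and there are at most $2\epsilon n$ outliers. It has probability $1-o(1)$. Let $\Lambda$ be the density, with respect to $\mathbb P_0$, of the law of the data restricted to $\mathcal E$.

Take two independent copies of the hidden variables, and put $\rho=\langle w,w'\rangle$ and $r=\rho^2$. Then
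$$\mathbb E_0\Lambda^2=\mathbb E\Big[\mathbf 1_{\mathcal E}\mathbf 1_{\mathcal E'}\prod_iK_\rho(z_i,z_i')\Big],$$
where $K_\rho$ is the density of a $\rho$-correlated standard Gaussian pair relative to an independent pair.

Set $t=\bar\kappa r/(2\bar v)$. On $\mathcal E\cap\mathcal E'$,
$$1\le e^{(1+\iota)\bar\kappa rn/2}\prod_ie^{-t(z_i^2+z_i'^2)/2}.$$
Given variances $v,v'$, a two-dimensional Gaussian integral gives $\mathbb E[K_\rho(z,z')e^{-t(z^2+z'^2)/2}]=W^{-1/2}$ whenever
$$W=(1+tv)(1+tv')-r(1+tv-v)(1+tv'-v')$$
is positive. There are three cases.

- For two outliers, $W\ge1-r$.
- For an inlier and an outlier, $W\ge\min\{1+t(1+\theta),\,1+\theta\}\ge1$.
- For two inliers and $\epsilon=0$, expansion gives $W=1+\theta^3r^2+\theta^4r^2(1-r)/4\ge1$. By continuity, $W\ge1/2$ for small $\epsilon$.

**Large overlaps.** At most $2\epsilon n$ indices are outliers in both copies. Take $\epsilon_0$ small enough that $\epsilon\delta\le1/5$. Using the density of $\rho$, the contribution of $r>r_0$ is at most
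$$O(\sqrt d)\,e^{d/2}\,2^{n/2}\,(1-r_0)^{(d-3)/2-\epsilon n}.$$
This is $o(1)$ for a suitable $r_0<1$.

**Small overlaps.** Let $J(r,\epsilon)=\mathbb E_{v,v'}W^{-1/2}$. It is smooth in $(r,\epsilon,\iota)$ on $[0,r_0]\times[0,\epsilon_0]\times[0,1]$. We have $J(0,\epsilon)=1$ and $J(r,0)\le1$. Also
$$\partial_rJ(0,\epsilon)=-\frac12\,\mathbb E\Big[\frac{\bar\kappa(v+v')}{2\bar v}-(v-1)(v'-1)\Big]=0 .$$
So $J(r,\epsilon)-J(r,0)$ vanishes at $\epsilon=0$, and vanishes together with its $r$-derivative at $r=0$. Taylor's theorem gives $J(r,\epsilon)\le1+C\epsilon r^2$. After shrinking $\epsilon_0$, we have $J^n\le e^{(d-3)r^2/4}$.

The density of $\rho$ is at most $O(\sqrt d)\,e^{-(d-3)(r/2+r^2/4)}$. Dropping the restriction on the number of outliers, the contribution of $r\le r_0$ is at most
$$O(\sqrt d)\int\exp\Big(-\tfrac12\big(d-3-(1+\iota)\bar\kappa n\big)\rho^2\Big)\,d\rho=O(1).$$

**Conclusion.** We have shown that $\mathbb E_0\Lambda^2=O(1)$. By Cauchy–Schwarz, every event $\mathcal R$ satisfies
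$$\mathbb P_1(\mathcal R)\le o(1)+O\big(\sqrt{\mathbb P_0(\mathcal R)}\big).$$
The same holds with $n+\lceil\sqrt d\rceil$ samples. If $\mathbb E_1\langle\hat v,w\rangle^2$ stayed bounded away from zero along a subsequence, the test of Appendix E with $\sigma\equiv\bar v$ would contradict this bound. $\square$
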